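# Carbon-Aware Workflow Scheduling with Fixed Mapping on a Fixed Number of Processors: An FPTAS with Twice the Green Power, and NP-Hardness with Less

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the tasks of a workflow are already mapped and ordered, their start times can still be chosen to follow a varying supply of green power. Minimizing the resulting carbon cost under a hard deadline is polynomial on one processor. We determine how much extra green power makes the problem approximable on any larger fixed number of processors, with times encoded in binary. With twice the green power, there is a fully polynomial approximation scheme (FPTAS). It meets the original deadline at the original speeds, and its cost is at most $1+\varepsilon$ times the optimum for the original supply. With any constant factor below two, no finite ratio is achievable in polynomial time unless P = NP, already for two communicating processors. The exponent of our running time is exponential in the number of processors and links. Under the Exponential Time Hypothesis, this is unavoidable for every constant factor of extra power. The algorithm rests on a rounding lemma for start times, which also applies to project scheduling of bounded width and to job shops with a fixed number of jobs.

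## 1 Introduction

Computing centers increasingly draw on renewable sources whose output changes over the day. A workflow with a deadline can exploit this by running its tasks when green power is plentiful. The tasks compete for that power, however, and delaying one of them also delays its successors.

Schweisgut, Benoit, Robert and Meyerhenke [12] isolated this timing problem by fixing the mapping and the order of all tasks and communications. For one processor, they showed that polynomially many start times suffice, which turns a pseudo-polynomial dynamic program into a polynomial one. For several processors, their heuristics use a similar set of start times, without a guarantee. Their hardness reduction uses one processor per task, so it does not cover a platform of fixed size.

We ask whether a small set of start times exists for several processors, and what is lost by using it. The usual way to round a schedule is to stretch time slightly. That is not available here: the deadline is hard, and the green intervals do not move with the tasks. We therefore keep all timing constraints exact and measure the loss in green power.

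**Contributions.** Let $P$ be the number of processors, and let $K\le P^2$ count the processors and links in use.

1. For every fixed $P$, we give an FPTAS that uses twice the green power (Theorem 4.1). The workflow, communication times, processor powers and profile are arbitrary. The factor two does not depend on $P$.
2. For every fixed $P\ge2$, any smaller constant factor makes it NP-hard to achieve a finite ratio (Theorem 4.4). The reduction uses communications and binary-encoded times.
3. The exponent of our algorithm is $2^{O(K)}$. Under the Exponential Time Hypothesis (ETH), an exponent of $2^{o(K)}$ is impossible with any constant factor of extra power (Theorem 4.5). In contrast, exponent $O(K)$ suffices for an exact solution when times are encoded in unary.

The main tool is Lemma 4.2. Every schedule can be moved onto an explicit set of start times, of polynomial size for fixed $K$, so that its tasks form two classes and no new conflict arises within either class. Both the size of this set and the matching lower bound come from the reversible pebble game.

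**Outline.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the results, and Section 5 concludes. The longer proofs are given in full in the appendix.

## 2 Related Work

The closest work is [12], whose model we use. Its authors later showed that, when mapping and order are free, no constant-factor approximation exists even on one processor unless P = NP [13]. Other models charge a time-dependent price per unit of energy, as in the preemptive model of Chen et al. [4]. If such prices are the only cost and there are no capacities, optimal start times follow from a minimum cut in a time-expanded graph [10]. A shared green budget couples the tasks and falls outside this approach.

A fixed mapping makes the precedence order have bounded width. Resource-constrained project scheduling of bounded width has a pseudo-polynomial dynamic program, due to Servakh [14] and based on the geometric method of Akers [1]. Our dynamic program is of the same kind. Width three is already weakly NP-hard [3, 16], as is the job shop with three jobs [15]. Van Bevern et al. [3] prove W[2]-hardness in the width, and give a fixed-parameter algorithm when the delay of every job is bounded as well. Günther, König and Megow [7] give an FPTAS for the makespan of malleable tasks of bounded width. That scheme relaxes time, whereas we relax capacity.

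Comparing an algorithm with an optimum that has fewer resources is standard [11]. Machine minimization [5] does this with exact deadlines, for jobs without precedence constraints. We know of no earlier polynomial algorithm for bounded width that keeps the deadline exact and increases capacities by a factor independent of the width.

The reversible pebble game is due to Bennett [2], whose strategy we use in Theorem 4.5. Li and Vitányi [9] proved that $p$ pebbles reach distance at most $2^p-1$. Lemma A.2 is a variant of their bound for systems of intervals.

## 3 Framework

All numbers in an instance $\mathcal I$ are nonnegative integers written in binary, and $|\mathcal I|$ is its size. We write $x_+=\max(x,0)$.

**Platform and application.** As in [12], each directed link is treated as a processor, and each communication as a task on that link. A communication of duration zero is deleted, and its predecessors are joined to its successors. This gives a directed acyclic graph (DAG) $G_c=(V_c,E_c)$ with $N$ tasks on $K\le P^2$ processors.

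Task $v$ has running time $\omega(v)\ge1$ and cannot be interrupted. While running, it draws the working power $w(v)$ of its processor. The edges include the given order on each processor, so at most $K$ tasks run at once.

A schedule $\sigma$ assigns an integer start time to each task. It is *valid* if every task runs within $[0,T[$ and $\sigma(u)+\omega(u)\le\sigma(v)$ for all $(u,v)\in E_c$. We assume that a valid schedule exists. For $Z\subseteq V_c$, the *load* $L^Z_\sigma(t)$ is the sum of $w(v)$ over the tasks of $Z$ running at time $t$. We omit $Z$ when $Z=V_c$.

**Power profile.** The horizon $[0,T[$ is divided into intervals $I_1,\dots,I_J$. Their boundaries, including $0$ and $T$, form the set $\mathcal E$. Interval $I_j$ has green power budget $\mathcal G_j$. If $\mathcal P_{\rm idle}$ is the total idle power, the green power left for tasks is $g_j=(\mathcal G_j-\mathcal P_{\rm idle})_+$.

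**Carbon cost.** For $\alpha\ge1$, define

$$
\mathcal{CC}_\alpha(\sigma)=\sum_{j=1}^J|I_j|\,(\mathcal P_{\rm idle}-\mathcal G_j)_+
+\sum_{j=1}^J\int_{I_j}\big(L_\sigma(t)-\alpha g_j\big)_+\,dt .
$$

Then $\mathcal{CC}_1$ is the carbon cost of [12]. More generally, $\mathcal{CC}_\alpha$ is that cost for the budgets $\mathcal G_j+(\alpha-1)g_j\le\alpha\mathcal G_j$. Our hard instances have no idle power, so all results also hold if the whole budget is multiplied by $\alpha$.

**Optimization problem.** Let $\mathit{Opt}$ be the minimum of $\mathcal{CC}_1$ over valid schedules. An algorithm has *ratio $\rho$ with factor $\alpha$* if it returns a valid schedule with $\mathcal{CC}_\alpha\le\rho\cdot\mathit{Opt}$.

## 4 Complexity Results

We first give the algorithm, and then show that its factor and the form of its running time are best possible.

### 4.1 An FPTAS with twice the green power

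**Theorem 4.1.** *For every $\varepsilon\in(0,1]$, a valid schedule with $\mathcal{CC}_2\le(1+\varepsilon)\mathit{Opt}$ can be computed in time $|\mathcal I|^{O(K4^K)}\,\varepsilon^{-O(K)}$.*

*Proof.* We use the following lemma, proved in Appendix A.1.

**Lemma 4.2.** *From the DAG, the running times, $\mathcal E$ and $\varepsilon$, one can compute a set $\mathcal T\subseteq\{0,\dots,T\}$ in time $|\mathcal I|^{O(4^K)}\varepsilon^{-O(1)}$ with the following property. For every valid schedule $\sigma$, there are a valid schedule $\sigma'$ with all start times in $\mathcal T$ and a partition $V_c=X\cup Y$ such that*

$$
\int_{I_j}\big(L^Z_{\sigma'}(t)-g\big)_+dt\;\le\;(1+\varepsilon)\int_{I_j}\big(L^Z_{\sigma}(t)-g\big)_+dt \tag{1}
$$

*for both $Z\in\{X,Y\}$, every $j$, every $g\ge0$ and every choice of task weights $w\ge0$.*

Apply the lemma to an optimal schedule $\sigma$. For $a,b,g\ge0$,

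$$
(a+b-2g)_+\le(a-g)_++(b-g)_+\le(a+b-g)_+ .
$$

In each interval, use the first inequality for the two classes in $\sigma'$, then (1), and then the second inequality for the two classes in $\sigma$. This gives $\mathcal{CC}_2(\sigma')\le(1+\varepsilon)\mathit{Opt}$.

It remains to minimize $\mathcal{CC}_2$ over valid schedules with start times in $\mathcal T$. Let $t_0<t_1<\cdots$ be the elements of $\mathcal T\cup\{0,T\}$. A *state* at $t_i$ records, for each processor, the last task started before $t_i$, if any, and its start time. There are at most $(N|\mathcal T|+1)^K$ states for each $i$. Since the order on each processor is fixed, a state determines which tasks have finished by $t_i$.

A transition chooses the processors that start their next task at $t_i$. It is allowed if each chosen task has all its predecessors finished and ends by $T$. The new state determines the load on $[t_i,t_{i+1}[$, and hence the cost of the transition. A shortest path from the empty state at time $0$ to a state at time $T$ in which all tasks have started gives the required schedule. ∎

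The partition in Lemma 4.2 does not depend on the weights, so it serves any number of resources at once.

**Corollary 4.3.** *Consider non-preemptive project scheduling with a precedence order of fixed width and any number of renewable resources with piecewise constant capacities. If a deadline can be met, then a schedule that meets it with doubled capacities can be found in polynomial time. In particular, for a job shop with a fixed number of jobs, two copies of each machine suffice to achieve at most the original optimal makespan in polynomial time.*

*Proof.* By Dilworth's theorem, an order of width $K$ splits into $K$ chains, which we regard as processors. Apply Lemma 4.2 with $\varepsilon=1$ to a feasible schedule, using the demands for each resource as weights. Each class then respects all the original capacities. The dynamic program above finds a schedule with no excess over the doubled capacities.

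For the job shop, the algorithm succeeds for every deadline that is at least the optimum. Binary search therefore finds a successful deadline that is at most the optimum. At most two operations of a machine overlap at any time, so they can be assigned to two copies of it. ∎

### 4.2 NP-hardness with less than twice the green power

**Theorem 4.4.** *Fix $1\le\alpha<2$ and $P\ge2$. It is NP-hard to distinguish instances with $\mathit{Opt}=0$ from instances in which every valid schedule has $\mathcal{CC}_\alpha>0$. This holds with a constant budget and a mapping that uses only two identical processors and the links between them. Hence no polynomial algorithm has a finite ratio with factor $\alpha$, unless P = NP.*

*Proof.* We reduce from Partition [6]. For each item, the budget forces a choice of which of two tasks runs first, and this choice delays one of the two links by the size of the item. See Appendix A.2. ∎

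This hardness is necessarily weak. With $\mathcal T=\{0,\dots,T\}$, the dynamic program solves the original problem exactly in time $(NT+1)^{O(K)}|\mathcal I|^{O(1)}$.

### 4.3 Dependence on the number of processors

The pseudo-polynomial algorithm has exponent $O(K)$, so one might expect the same in Theorem 4.1. The next result rules this out under ETH, which states that 3-SAT with $m$ variables needs time $2^{\Omega(m)}$ [8].

**Theorem 4.5.** *Fix any $\alpha\ge1$. It is NP-hard to distinguish instances with $\mathit{Opt}=0$ from instances in which every valid schedule has $\mathcal{CC}_\alpha>0$, even with $K=O(\log N)$ processors of two different powers, zero communication times and a constant budget. Under ETH, no algorithm with running time $|\mathcal I|^{2^{o(K)}}$ has a finite ratio with factor $\alpha$.*

*Proof.* Appendix A.3 gives a polynomial reduction from Partition with $n$ items that uses $O(\log n)$ processors. Compose it with a polynomial reduction from 3-SAT with $m$ variables. Then $|\mathcal I|=m^{O(1)}$ and $K=O(\log m)$, so the stated running time would decide 3-SAT in time $2^{m^{o(1)}}$. ∎

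Both reductions use working powers $0$ and $1$ and budget $1$, and they force a load of $q>\alpha$ on no-instances. Zero powers are only a convenience. One may replace the powers by $1$ and $W$, and the budget by $W+K$, for any integer $W>\alpha K/(q-\alpha)$.

## 5 Conclusions

For every fixed number $P\ge2$ of communicating processors, two is exactly the factor of green power at which carbon-aware scheduling with fixed mapping becomes approximable in polynomial time, unless P = NP. At that factor, the problem passes from having no finite ratio to having an FPTAS. Under ETH, the best exponent is $2^{\Theta(K)}$.

The algorithm is a complexity result and is too slow for large clusters. Two questions remain open. Can the factor be lowered for a small number of identical processors with zero communication times? And can the cost $(1+\varepsilon)\mathit{Opt}$ in Theorem 4.1 be replaced by $\mathit{Opt}$?

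## References

1. S. B. Akers. A graphical approach to production scheduling problems. *Oper. Res.* 4, 1956.
2. C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.
3. R. van Bevern, R. Bredereck, L. Bulteau, C. Komusiewicz, N. Talmon, G. J. Woeginger. Precedence-constrained scheduling problems parameterized by partial order width. arXiv:1605.00901, 2016.
4. C. Chen, R. Dabas, S. Khuller, E. Rivkin. Pre-emptive carbon aware scheduling for edge workloads. arXiv:2610.29945, 2026.
5. J. Chuzhoy, S. Guha, S. Khanna, J. Naor. Machine minimization for scheduling jobs with interval constraints. *FOCS*, 2004.
6. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
7. E. Günther, F. G. König, N. Megow. Scheduling and packing malleable and parallel tasks with precedence constraints of bounded width. *J. Comb. Optim.* 27, 2014.
8. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62, 2001.
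9. M. Li, P. Vitányi. Reversibility and adiabatic computation: trading time and space for energy. *Proc. R. Soc. Lond. A* 452, 1996.
10. R. H. Möhring, A. S. Schulz, F. Stork, M. Uetz. On project scheduling with irregular starting time costs. *Oper. Res. Lett.* 28, 2001.
11. C. A. Phillips, C. Stein, E. Torng, J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32, 2002.
12. D. Schweisgut, A. Benoit, Y. Robert, H. Meyerhenke. Carbon-aware workflow scheduling with fixed mapping and deadline constraint. arXiv:2507.08725, 2025.
13. D. Schweisgut, A. Benoit, Y. Robert, H. Meyerhenke. Carbon-aware mapping and scheduling for deadline-constrained workflows. arXiv:2605.27652, 2026.
14. V. V. Servakh. *Diskretn. Anal. Issled. Oper.* 7(1):75–82, 2000. In Russian; see [3, Section 3.1] for an English account.
15. Y. N. Sotskov, N. V. Shakhlevich. NP-hardness of shop-scheduling problems with three jobs. *Discrete Appl. Math.* 59, 1995.
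16. J. Verriet. The complexity of scheduling graphs of bounded width subject to non-zero communication delays. Technical report, Utrecht University, 1997.

## A Appendix

### A.1 Proof of Lemma 4.2

We find, for each task, the time scale at which it can no longer move. We shift it by a small fraction of that scale and round it to a grid. We then show that every task is close, at its own scale, to one of few computable times.

Fix a valid schedule $\sigma$, and write $S(v)=\sigma(v)$ and $F(v)=\sigma(v)+\omega(v)$. We regard each interval $I_j$ as a *dummy task* that occupies exactly $I_j$ and has no edges. An *event* is a start or end time of a real or dummy task. There are at most $M=2N+J+1$ events. Set

$$
\Lambda=\lceil12M/\varepsilon\rceil,\qquad\theta_k=\Lambda2^k\quad(k\ge0).
$$

**Clusters and levels.** Split the sorted events wherever two consecutive ones are more than $\theta_k$ apart. The resulting groups are the *$k$-clusters*. Their diameters sum to at most $M\theta_k$.

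A directed path $v_1,\dots,v_m$, with $m\ge1$, is *$k$-tight* if $F(v_i)$ and $S(v_{i+1})$ lie in the same $k$-cluster for every $i<m$. Such a path *visits* clusters $c_0\le c_1\le\dots\le c_m$, where $v_i$ starts in $c_{i-1}$ and ends in $c_i$.

The *anchored* $k$-clusters form the smallest family satisfying two rules:

- Every cluster that meets $\mathcal E$ is anchored.
- If a $k$-tight path starts and ends in anchored clusters, then every cluster it visits is anchored.

At level $k$, a task $v$ is *left-blocked* if some $k$-tight path with last task $v$ starts in an anchored cluster. It is *right-blocked* if some $k$-tight path with first task $v$ ends in an anchored cluster. It is *frozen* if it is both. We use three facts.

- A task that starts in an anchored cluster is left-blocked, and a task that ends in one is right-blocked. Take the path consisting of that task.
- A frozen task starts and ends in anchored clusters. Concatenate its two paths.
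- Being left-blocked or right-blocked persists as $k$ grows. Clusters only merge, so tight paths stay tight and events in anchored clusters stay in anchored clusters.

Let $k(v)$ be the least level at which $v$ is frozen. There is only one cluster once $\theta_k\ge T$, so $k(v)\le\lceil\log_2T\rceil$. Dummy tasks have level $0$.

**The new schedule.** A task of level $0$ stays in place. A task of level $k\ge1$ *moves right* if it is left-blocked at level $k-1$, and *moves left* otherwise. A task that moves right is not right-blocked at level $k-1$, since it is not frozen there. Let $Y$ consist of the tasks that move right, and let $X=V_c\setminus Y$.

Rank all real and dummy tasks by nondecreasing start time, with distinct ranks $r(v)\in\{1,\dots,M\}$. For $k=k(v)\ge1$, define

$$
\sigma'(v)=\begin{cases}
2^k\big(\lceil S(v)/2^k\rceil+r(v)+M\big)&\text{if $v$ moves right,}\\
2^k\big(\lceil S(v)/2^k\rceil+r(v)-2M-2\big)&\text{if $v$ moves left.}
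\end{cases}
$$

The shift $\Delta(v)=\sigma'(v)-\sigma(v)$ has the stated direction and satisfies

$$
(M+1)2^k\le|\Delta(v)|\le(2M+1)2^k. \tag{2}
$$

Thus a task of higher level always moves farther than a task of lower level. Among tasks with the same positive level and the same direction, $\Delta$ increases with the rank.

For $r(u)<r(v)$, let $o(u,v)=F(u)-S(v)$. Its value in $\sigma'$ is $o'(u,v)=o(u,v)+\Delta(u)-\Delta(v)$.

**Lemma A.1.** *Let $r(u)<r(v)$. If $(u,v)\in E_c$, or if $u$ and $v$ do not move in opposite directions, then $o'(u,v)\le(1+\varepsilon)\,o(u,v)_+$.*

*Proof.* Let $k=\max(k(u),k(v))$. If $k=0$, nothing moves, so assume $k\ge1$.

If $F(u)$ and $S(v)$ lie in different $(k-1)$-clusters, then $|o(u,v)|>\theta_{k-1}$. By (2),

$$
|\Delta(u)-\Delta(v)|\le6M2^k\le\varepsilon\theta_{k-1}.
$$

Hence $o'\le o+\varepsilon|o|\le(1+\varepsilon)o_+$.

Now suppose that they lie in the same $(k-1)$-cluster. We show that $\Delta(u)\le\Delta(v)$.

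- If $k(u)<k$, this cluster is anchored. So $v$ is left-blocked at level $k-1$ and moves right, by more than $|\Delta(u)|$.
- If $k(v)<k$, the cluster is again anchored. So $u$ is right-blocked at level $k-1$ and moves left, by more than $|\Delta(v)|$.
- If $k(u)=k(v)=k$, the inequality holds unless $u$ moves right and $v$ moves left. In that case $(u,v)$ is an edge by hypothesis, and $u$ is left-blocked at level $k-1$. Appending this edge to the blocking path shows that $v$ is left-blocked too, a contradiction. ∎

An edge $(u,v)$ has $r(u)<r(v)$ and $o(u,v)\le0$. By Lemma A.1, $\sigma'$ therefore respects every edge.

If a task $v$ of level $k$ moves left, its start is not in the $(k-1)$-cluster of $0$, so $S(v)>\theta_{k-1}\ge|\Delta(v)|$. If it moves right, then similarly $T-F(v)>\theta_{k-1}\ge|\Delta(v)|$. Hence $\sigma'$ is valid.

**The cost of a class.** Fix $Z\in\{X,Y\}$, $j$, $g$ and $w$. Let $W=g+\sum_{v\in Z}w(v)$. Give the dummy task $I_j$ weight $W-g$, and put $Z^*=Z\cup\{I_j\}$ and $f(x)=(x-W)_+$. In either schedule,

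$$
\int_{I_j}\big(L^Z(t)-g\big)_+dt=\int_0^Tf\big(L^{Z^*}(t)\big)\,dt .
$$

Add the tasks of $Z^*$ one at a time in rank order. The right side telescopes to

$$
\sum_{v\in Z^*}\int_0^{\omega(v)}h_v\big(\beta_v(s)\big)\,ds,\qquad h_v(x)=f(x+w(v))-f(x).
$$

Here $\beta_v(s)$ is the weight of the lower-ranked tasks of $Z^*$ that are running $s$ time units after $v$ starts. The function $h_v$ is nonnegative and nondecreasing.

In $\sigma$, a lower-ranked task $u$ contributes to $\beta_v(s)$ exactly when $o(u,v)>s$. In $\sigma'$, it can contribute only if $o'(u,v)>s$. No two tasks of $Z^*$ move in opposite directions, so Lemma A.1 gives

$$
\beta'_v(s)\le\beta_v\big(s/(1+\varepsilon)\big),
$$

where $\beta'_v$ refers to $\sigma'$. After a change of variable, each term of the sum grows by a factor of at most $1+\varepsilon$. This proves (1).

**A pebbling bound.** Anchoring can take many rounds. The next lemma will show that every anchored cluster is nevertheless reached from $\mathcal E$ along few tight paths.

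**Lemma A.2.** *Let $B_1,\dots,B_m$ be bounded closed intervals, with no point in more than $p$ of them. Suppose that each end of each $B_i$ has a* support*, which is either the* ground *or an interval of smaller index that contains this end. A* step *goes from an interval to the support of one of its ends. Then the ground can be reached from every interval in at most $2^p-1$ steps.*

*Proof.* We prove a stronger claim by induction on $p$. Let $[x,y]$ be a window, and let $\mathcal F$ be a subfamily of intervals that meet it. Assume that each point of the window lies in at most $p$ members of $\mathcal F$, and that one of $x,y$ lies in none. Then from every member one can leave $\mathcal F$ in at most $2^p-1$ steps, using only ends that lie in the window. The lemma follows by taking all intervals and a large window.

For $p=0$, the family is empty. Let $p\ge1$, and assume by symmetry that no member contains $y$. Then every member has its right end in the window.

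Call a member *low* if, at some point of the window, it has the least index among the members containing that point. The other members cover each point of the window at most $p-1$ times. By induction, at most $2^{p-1}-1$ steps lead from any member either out of $\mathcal F$ or to a low member $B$.

In the second case, let $t$ be a point at which $B$ has the least index, and let $z$ be the right end of $B$. Let $\mathcal F'$ consist of the members that meet $[t,z]$ and have smaller index than $B$. None of them contains $t$. They cover each point of $[t,z]$ at most $p-1$ times, because $B$ covers it too.

Step from $B$ to the support of $z$. If this support is in $\mathcal F$, then it is in $\mathcal F'$. By induction for the window $[t,z]$, at most $2^{p-1}-1$ further steps leave $\mathcal F'$. The last step reaches either the ground or an interval that meets $[t,z]$ and has smaller index than $B$. Since such an interval is outside $\mathcal F'$, it is outside $\mathcal F$. The total is at most $2(2^{p-1}-1)+1=2^p-1$ steps. ∎

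**Locating the anchored clusters.** Fix $k$, and number the $k$-clusters consecutively from left to right. Initially, mark those that meet $\mathcal E$. A *bridge* is a $k$-tight path with $m\ge2$ tasks for which $c_0$ and $c_m$ are marked and $c_1,\dots,c_{m-1}$ are unmarked. While a bridge exists, choose one and mark the clusters it visits.

A tight path that has marked ends and visits an unmarked cluster contains a bridge. So this process marks exactly the anchored clusters. Each task of a chosen bridge has its start or end in an unmarked cluster before the choice, and neither afterwards. The chosen bridges therefore have no task in common, and they contain no dummy task.

Index the bridges in order of choice, and associate the interval $[c_0,c_m]$ with each. The support of an end is the bridge that marked it, or the ground if it was marked initially.

If the interval of a bridge contains $[c,c+1]$, one of its tasks runs throughout the time gap between clusters $c$ and $c+1$. This holds for at most $K$ bridges. Since every interval has positive length, no point lies in more than $2K$ intervals. By Lemma A.2, each anchored cluster is joined to a cluster meeting $\mathcal E$ by fewer than $4^K$ *hops*, where a hop joins two clusters visited by a common bridge.

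**The set $\mathcal T$.** Whenever $G_c$ has a path from $u$ to $v$, including the case $u=v$, let $\lambda(u,v)$ be the largest total running time of such a path. Let $A$ be the set of all numbers

$$
b\pm\lambda(u_1,v_1)\pm\dots\pm\lambda(u_h,v_h),\qquad b\in\mathcal E,\quad0\le h\le4^K.
$$

Then $|A|\le(J+1)(2N^2+1)^{4^K}$.

A hop between distinct clusters is spanned by a tight path, say from $u$ to $v$. The idle gaps of this path are disjoint and lie within clusters, so

$$
\lambda(u,v)\le F(v)-S(u)\le\lambda(u,v)+M\theta_k .
$$

Thus the distance between any event of the first cluster and any event of the second is within $3M\theta_k$ of $\lambda(u,v)$. Summing over the hops, every event in an anchored $k$-cluster is within $3M4^K\theta_k$ of $A$.

Apply this to $S(v)$ with $k=k(v)$, and use (2) when $k\ge1$. It follows that $\sigma'(v)$ is a multiple of $2^k$ within distance $R2^k$ of $A$, where $R=4M4^K\Lambda$.

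Let $\mathcal T$ consist of all multiples of $2^k$ in $[0,T]$ within distance $R2^k$ of $A$, for $0\le k\le\lceil\log_2T\rceil$. This set does not depend on $\sigma$. It has at most $|A|(2R+1)(\lceil\log_2T\rceil+1)$ elements and can be listed in the stated time. ∎

### A.2 Proof of Theorem 4.4

In Partition, we are given positive integers $c_1,\dots,c_n$ with sum $2B$, and we ask whether some subset has sum $B$. By doubling all numbers, assume that $B$ and every $c_i$ are even. Let $H=4B$.

**Construction.** The first processor runs $a_0,\dots,a_{n+1}$ and the second runs $b_0,\dots,b_{n+1}$, in these orders. Tasks with index $0$ or $n+1$ have length $1$, and the others have length $H$.

The link from the first processor to the second carries $m_1,d_1,\dots,m_n,d_n,m_{n+1}$, in this order:

- $m_i$ goes from $a_{i-1}$ to $b_i$ and has length $H$;
- $d_i$ goes from $a_{i-1}$ to $b_{n+1}$ and has length $2H-c_i$.

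The opposite link is the same with $a$ and $b$ exchanged. The two processors have working power $1$, all other powers are $0$, and the budget is always $1$. Set

$$
\tau_1=H+1,\qquad\tau_{i+1}=\tau_i+3H-c_i,\qquad T=\tau_{n+1}+B+2.
$$

Starting everything as early as possible starts $a_i$ and $b_i$ at $\tau_i$ for $i\ge1$, so a valid schedule exists.

In any schedule, let $\tau_i+y_i$ be the time at which $m_i$ reaches $b_i$. Define $x_i$ symmetrically for $a_i$. Then $x_1,y_1\ge0$, and for $1\le i\le n$,

$$
x_{i+1}\ge\max\{x_i,\ F(b_i)-\tau_i-2H+c_i\},\qquad
y_{i+1}\ge\max\{y_i,\ F(a_i)-\tau_i-2H+c_i\}, \tag{3}
$$

where $F$ denotes the end time. Equality holds when messages are sent as early as possible.

**From a schedule to a partition.** If $\mathcal{CC}_\alpha=0$ with $\alpha<2$, then $a_i$ and $b_i$ do not overlap. For $1\le i\le n$, if $a_i$ runs first, then $F(b_i)\ge\tau_i+x_i+2H$, so $x_{i+1}\ge x_i+c_i$. Otherwise $y_{i+1}\ge y_i+c_i$.

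The deadline gives $x_{n+1},y_{n+1}\le B+1$. So the items split into two sets, each of sum at most $B+1$. Both sums are even, so both equal $B$.

**From a partition to a schedule.** Start $a_0$ at time $0$ and $b_0$ at time $1$, and send all messages as early as possible. Then $x_1=1$ and $y_1=0$. For an item $i$ of the first set, start $a_i$ at $\tau_i+x_i$ and run $b_i$ directly afterwards. For the second set, do the symmetric thing.

Inductively, $0\le x_i,y_i\le B+1$. Since $H\ge c_i+B+1$, the second task has received its message when it starts. For the same reason, (3) adds $c_i$ to the chosen one of $x_i,y_i$ and leaves the other unchanged. Both tasks end by $\tau_i+B+1+2H\le\tau_{i+1}$.

Finally, $y_{n+1}=B$ and $x_{n+1}=B+1$, so $b_{n+1}$ and $a_{n+1}$ run consecutively and end by $T$. The load never exceeds $1$, and $\mathit{Opt}=0$. ∎

### A.3 Proof of Theorem 4.5

Fix a Partition instance $c_1,\dots,c_n$ with sum $2B$ and $n\ge2$. All communications have duration zero. They are ordered on each link like their senders, which adds no constraint.

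A *$q$-box of length $D$* is a mapped and ordered DAG with $q$ processors of working power $1$, all other processors having power $0$, such that:

- **(B1)** it has a schedule within $[0,D]$;
- **(B2)** for a yes-instance, it has such a schedule with load at most $1$ throughout;
- **(B3)** for a no-instance, every schedule within $[0,D+1]$, even with real start times, has load $q$ at some instant.

A single unit task is a $1$-box of length $1$. From a $q$-box of length $D$, we build a $(q+1)$-box with $O(\log n)$ more processors and a polynomial increase in size. The theorem then follows from a box with $q=\lfloor\alpha\rfloor+1$, with its length as the deadline, budget $1$ and no idle power.

The construction stores signed partial sums of the items as delays of chains of tasks. A copy of the $q$-box on a chain reaches load $q$ if the chain leaves it almost no slack. To remove the slack, we compute each partial sum once forwards and once backwards in time. Reversible pebbling does this with few chains.

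Set

$$
E_d=(1+4D)^d,\qquad U=E_{n+1},\qquad\gamma_d=Uc_d,\qquad C=100BU.
$$

**Wires and operations.** Divide a nominal time axis into *slots* of length $20C$. A *wire* is a chain of zero-power tasks whose nominal intervals tile a run of consecutive slots. Each running time equals the length of the nominal interval. Wires are cut into tasks at slot boundaries and wherever an operation requires it.

The *delay* of a task is its actual start minus its nominal start. Delays may be negative, and they never decrease along a wire. Each slot hosts at most one of the following operations, where $t$ is the middle of the slot.

- **Push $x'\ge x+\delta$**, for $|\delta|\le C$. Add an edge from the task of wire $x$ with nominal end $t+\delta$ to the task of wire $x'$ with nominal start $t$. This edge imposes exactly the stated inequality on their delays.
- **Test$(x,z,s)$**, for an integer $s\ge1$ with $sD\le U$. Take a copy of the $q$-box with running times multiplied by $s$. It must follow the task of $x$ with nominal end $t$, and precede the task of $x$ with nominal start $t+sD$. Also add a *probe* task, with nominal interval $[t-C+sD,t]$ and running time $C-sD$. It must follow the task of $z$ with nominal end $t-C+sD$, and precede the task of $z$ with nominal start $t$. Both wires keep their own tasks.

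All copies of the box share the same processors. All probes run on one new processor of power $1$. On these processors, tasks of different tests are ordered by slot. A test has two properties.

**(T1)** If $x$ and $z$ have constant delays with $z-x\le0$ or $z-x\ge C$, the probe does not overlap the box.

**(T2)** Consider a no-instance and a schedule whose load never reaches $q+1$. If the delays of $x$ just before and after the box lie in $[a,a+s]$, then the delay of the probe is less than $a+2sD$ or greater than $a+C-sD$.

Property (T1) follows from the nominal intervals. For (T2), the box runs within $[t+a,\ t+a+s(D+1)]$, so by (B3) it has load $q$ at some instant. A probe with delay in $[a+2sD,\ a+C-sD]$ would cover this whole window.

**Pebbling.** In the reversible pebble game on $0,1,\dots,n$, node $0$ is always pebbled. A move places or removes a pebble on a node $d\ge1$, and it requires a pebble on $d-1$.

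Bennett's strategy [2] advances by $2^m$ nodes by advancing twice by $2^{m-1}$ nodes and then undoing the first advance. It uses $3^m$ moves and $m+1$ pebbles. Follow it until node $n$ is first pebbled, and then undo all moves in reverse order. This takes $n^{O(1)}$ moves and $O(\log n)$ pebbles.

Each move is represented by a *gadget*, which is a run of slots. We put an empty slot between consecutive gadgets and at both ends of the time axis. Each stay of a pebble on a node is represented by a pair of wires. They run from the start of its placement gadget to the end of its removal gadget. Their *core* is the part strictly between these gadgets. Node $0$ has a pair $y_0,\bar y_0$ whose core is the whole time axis.

The gadget that places a pebble on $d$ uses the current pair $y,\bar y$ of node $d-1$, the new pair $y',\bar y'$, and three wires $z_1,z_2,z_3$ that span only this gadget. With $s=4E_{d-1}$ and $\gamma=\gamma_d$, it performs these operations in order, one per slot:

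1. Push $z_1\ge y$ and $z_2\ge y+C/2$.
2. Test$(z_1,z_2,2sD)$.
3. Test$(y,z_1,s)$.
4. Push $z_3\ge z_2-3C/4$.
5. Test$(\bar y,z_3,s)$.
6. Push $y'\ge y-\gamma$, $\ y'\ge z_1-C+\gamma$, $\ \bar y'\ge\bar y-\gamma$ and $\bar y'\ge z_3-C+\gamma$.

The tests are admissible because $2sD^2\le E_{d+1}\le U$.

The removal gadget is the mirror image of this gadget in time, with its edges reversed. It uses the pair being removed and the current pair of node $d-1$. The boxes inside it need not be mirrored, since (B1)–(B3) are invariant under reflection. Reflection negates all delays, so statements about placement apply to removal with negated delays.

Directly after node $n$ is pebbled, we insert a final check: the pushes $y_0\ge y$ and $y_0\ge\bar y$, where $y,\bar y$ is the pair of node $n$. Let $D'$ be the length of the whole time axis.

**Size.** Each slot meets $O(\log n)$ wires. Two wires with no common slot are separated by a full slot, and we allow them to share a processor. So $O(\log n)$ new processors suffice. There are $n^{O(1)}$ slots and box copies, and $\log D'=O(n\log(2D)+\log B)$. A constant number of rounds of this construction therefore takes polynomial time.

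**Properties (B1) and (B2).** We give each wire a constant delay of absolute value at most $2C$, and give $y_0,\bar y_0$ delay $0$. Every box and probe then stays within its slot, all processor orders are respected, and all tasks lie in $[0,D']$.

For (B1), give $z_2$ delay $C/2$ in placement gadgets and $-C/2$ in removal gadgets. Give all other wires delay $0$. Every push holds. This also shows that the constructed graph is acyclic.

For (B2), choose signs $e_i\in\{-1,1\}$ with $\sum_ie_ic_i=0$. Give every pair of node $d$ the delays $\sum_{i\le d}e_i\gamma_i$ and $-\sum_{i\le d}e_i\gamma_i$. In a placement gadget, use the following delays.

| | $z_1$ | $z_2$ | $z_3$ | $y'$ | $\bar y'$ |
|---|---|---|---|---|---|
| $e_d=1$ | $y+C$ | $y+C/2$ | $\bar y$ | $y+\gamma$ | $\bar y-\gamma$ |
| $e_d=-1$ | $y$ | $y+C$ | $\bar y+C$ | $y-\gamma$ | $\bar y+\gamma$ |

Since $|y-\bar y|\le4BU\le C/4$ and $2\gamma\le C$, all pushes hold. Property (T1) applies to all three tests. In a removal gadget, apply the other row to the negated delays. The final check holds because the pair of node $n$ has delay $0$. Running each box as in (B2) keeps the load at most $1$.

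**Property (B3).** Consider a no-instance, and suppose that some schedule within $[0,D'+1]$ never has load $q+1$.

For a pair of node $d$, let $a,\bar a$ be the first delays in its core and let $b,\bar b$ be the last. We claim that there are sums $\Sigma,\Sigma'$ of the form $\pm\gamma_1\pm\dots\pm\gamma_d$ such that

$$
a\ge\Sigma-E_d,\qquad\bar a\ge-\Sigma-E_d,\qquad
b\le\Sigma'+E_d,\qquad\bar b\le-\Sigma'+E_d. \tag{4}
$$

These inequalities give $(b-a)+(\bar b-\bar a)\le4E_d$. Since delays never decrease, the delay of each wire varies by at most $4E_d$ in its core. They also show that all core delays have absolute value at most $2BU+E_d\le3BU$.

We prove (4) by induction on $d$, for all pairs of node $d$ at once. For $d=0$, all delays lie in $[0,1]$.

Let $d\ge1$, and consider a placement gadget. It lies in the core of a pair $y,\bar y$ of node $d-1$. Let $a,\bar a,\Sigma$ refer to that pair. Its core delays lie in $[a,a+s]$ and $[\bar a,\bar a+s]$, where $s=4E_{d-1}$. Applying (T2) to operation 3 leaves two cases.

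*Case 1: its probe has delay greater than $a+C-sD$.* After operation 6,

$$
y'\ge a+\gamma-sD,\qquad\bar y'\ge\bar a-\gamma .
$$

Since $E_d=E_{d-1}+sD$, the first two inequalities of (4) hold for the new pair with the sum $\Sigma+\gamma$.

*Case 2: its probe has delay less than $a+2sD$.* Then the delays of $z_1$ during operation 2 lie in $[a,a+2sD]$, so (T2) applies to that test. Its probe has delay at least $a+C/2>a+2U$, which excludes the first alternative of (T2). So that probe has delay greater than $a+C-U$.

After operation 4, the delay of $z_3$ therefore exceeds $a+C/4-U\ge\bar a+2U$. By (T2), the probe of operation 5 has delay greater than $\bar a+C-sD$. After operation 6,

$$
y'\ge a-\gamma,\qquad\bar y'\ge\bar a+\gamma-sD .
$$

The first two inequalities of (4) hold with the sum $\Sigma-\gamma$.

The same argument for the removal gadget, in reversed time, gives the last two inequalities of (4). This completes the induction.

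For the pair of node $n$, the final check gives $a,\bar a\le1$. By (4), $|\Sigma|\le E_n+1<U$. Since $\Sigma$ is a multiple of $U$, it is zero. Its signs then solve the Partition instance, a contradiction. Hence (B3) holds, and we have built a $(q+1)$-box of length $D'$. ∎
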